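# Single-Pass Instrumental Variable Regression with Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Instrumental variable (IV) regression recovers a structural function from confounded data. Without confounding, one pass of stochastic gradient descent is minimax optimal for kernel regression. With an instrument, the known guarantees for nonparametric stochastic gradient methods stop at $n^{-1/2}$. We first show that the standard descent-ascent iteration cannot beat $n^{-2/3}$, even with one regressor and a binary instrument. We then modify it, so that the primal update reads a slow moving average of the dual iterates. Under the usual closedness, source and capacity conditions, the new algorithm attains the minimax rate in one pass, with no logarithmic loss. It needs no projection, matrix inversion or offline first stage. With $d_x$ regressors and $d_z$ instruments, it uses $O(d_x+d_z)$ memory and has projected risk $O((d_x+\sqrt{d_z})/n)$, however weak or collinear the instruments are. The analysis rests on a dimension-free version of the step-size ratio used by Touati et al. (2018) for off-policy learning.

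## 1 Introduction

An instrument makes it possible to learn the effect of a treatment when the treatment and the outcome share an unobserved cause. The nonparametric version of this problem (Newey & Powell, 2003; Darolles et al., 2011) now has a detailed theory for kernel estimators (Singh et al., 2019; Dikkala et al., 2020; Meunier et al., 2024). These estimators solve linear systems with $n\times n$ Gram matrices. In ordinary regression that cost is avoidable. One pass of averaged stochastic gradient descent has risk $O(d/n)$ with no condition number (Bach & Moulines, 2013), and it is minimax optimal in a reproducing kernel Hilbert space, or RKHS (Dieuleveut & Bach, 2016).

To our knowledge, it has been open whether the same is possible with an instrument. The gradient of the IV risk is a product of two conditional expectations, so one observation does not estimate it without bias. A saddle-point formulation removes this obstacle, but its known rate in an RKHS is $O(n^{-1/2})$ (Dai et al., 2017). The faster streaming rate of Chen et al. (2024) requires finite dimension, lower bounds on eigenvalues and a matrix-valued iterate. They leave the nonlinear one-sample case open.

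We approach the question from off-policy reinforcement learning. Touati et al. (2018), building on Du et al. (2017) and Benzi & Simoncini (2006), obtained an $O(1/n)$ rate for a quadratic saddle-point problem that is not strongly convex in its primal variable. They take the dual step larger than the primal step by the factor
$$\beta=8\,\lambda_{\max}(A^\top M^{-1}A)/\lambda_{\min}(M),$$
where $A$ is the coupling matrix and $M$ is the dual covariance. The mean iteration then contracts in suitable coordinates.

In an infinite-dimensional RKHS this factor is infinite. However, it is an upper bound on $8\|M^{-1}A\|^2$. In IV regression, $M^{-1}A$ is the first-stage regression operator, and its boundedness is the standard closedness assumption. We show that this smaller ratio already makes a suitable mean iteration nonexpansive.

The ratio alone does not give fast rates, because fluctuations of the dual variable leak into weakly identified primal directions. We prove that this limits descent-ascent to $n^{-2/3}$. Averaging the dual variable over a window of length $n$ removes the leak, and the step-size ratio keeps the iteration stable despite so long a delay. The resulting algorithm matches a minimax lower bound that holds for all estimators.

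## 2 Background and notation

We observe independent copies of $(X,Z,Y)$ with
$$Y=h^\star(X)+\varepsilon,\qquad \mathbb E[\varepsilon\mid Z]=0 .$$
The noise may be correlated with $X$. Let $x$ and $z$ be feature vectors of $X$ and $Z$ in two separable Hilbert spaces. Write $y=Y$ and $h^\star(X)=\langle\theta^\star,x\rangle$, and set
$$M\triangleq\mathbb E[z\otimes z],\qquad A\triangleq\mathbb E[z\otimes x],\qquad b\triangleq\mathbb E[yz].$$
For a positive semidefinite operator $Q$, let $\|\theta\|_Q^2\triangleq\langle\theta,Q\theta\rangle$. Our upper bounds use the model only through the following assumptions.

**Assumption 1.** Almost surely $\|x\|\le1$ and $\|z\|\le1$. The noise $\varepsilon=y-\langle\theta^\star,x\rangle$ satisfies $\mathbb E[\varepsilon z]=0$ and $\mathbb E[\varepsilon^2z\otimes z]\preceq\sigma^2M$.

**Assumption 2.** $A=M\Gamma$ for an operator $\Gamma$ with $\|\Gamma\|\le L$, where $L\ge1$.

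Assumption 2 holds under closedness, that is, when $\mathbb E[\langle\theta,x\rangle\mid Z]=\langle\Gamma\theta,z\rangle$ for all $\theta$. In finite dimension it always holds for some $L$, with $\Gamma$ the matrix of first-stage least-squares coefficients. The algorithm uses $L$ but never estimates $\Gamma$.

Define
$$T\triangleq M^{1/2}\Gamma,\qquad H\triangleq T^*T .$$
We have $\|T\theta\|^2=\mathbb E[\langle\Gamma\theta,z\rangle\langle\theta,x\rangle]$, so Cauchy–Schwarz gives $H\preceq\mathbb E[x\otimes x]$. Thus $H$ and $M$ have trace at most one. Both may be singular.

The *projected risk* of $\theta$ is $\|\theta-\theta^\star\|_H^2$. Under closedness it equals $\mathbb E\big[(\mathbb E[h(X)-h^\star(X)\mid Z])^2\big]$, where $h(X)=\langle\theta,x\rangle$.

**Saddle-point formulation.** Since $b=A\theta^\star$,
$$\tfrac12\|\theta-\theta^\star\|_H^2=\max_\omega\Big(\langle b-A\theta,\omega\rangle-\tfrac12\|\omega\|_M^2\Big).$$
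Both partial gradients can be estimated from one observation. Starting from $\theta_0=0$ and $\omega_0=0$, stochastic descent-ascent is
$$
\begin{aligned}
\theta_{k+1}&=\theta_k+\alpha_k\langle\omega_k,z_k\rangle x_k,\\
\omega_{k+1}&=\omega_k+\eta_k\big(y_k-\langle\theta_k,x_k\rangle-\langle\omega_k,z_k\rangle\big)z_k .
\end{aligned}\tag{1}
$$
This is the IV form of GTD2 (Sutton et al., 2009; Liu et al., 2015).

## 3 Slow convergence of descent-ascent with weak instruments

In (1), the noise of the primal update is proportional to $\langle\omega_k,z_k\rangle$. The dual iterate keeps fluctuating, with variance of order $\eta_k$, even in directions that carry no information about $x$. Large steps therefore make $\theta_k$ wander, while small steps leave it biased.

**Counterexample:** Fix $h\in(0,1/2]$. Let $z$ equal $(\sqrt{2h},0)$ or $(0,1)$ with equal probability. Given $z$, let $x\in\{-1,1\}$ have mean equal to the first coordinate of $z$. Let $y=x+\varepsilon$, with $\varepsilon$ an independent fair sign. Then
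$$M=\begin{pmatrix}h&0\\0&1/2\end{pmatrix},\qquad A=\begin{pmatrix}h\\0\end{pmatrix},\qquad H=h,$$
and both assumptions hold with $\theta^\star=\sigma=L=1$.

**Proposition 1.** *Run (1) for $n$ steps with deterministic non-increasing step sizes $\alpha_k,\eta_k\in(0,1]$ of any fixed ratio $\eta_k/\alpha_k=\beta$. Let $\bar\theta$ be the last iterate, the uniform average, the step-weighted average, or the average used in Algorithm 1 below. Then for some $h$ the counterexample gives*
$$\mathbb E\|\bar\theta-\theta^\star\|_H^2\ge c\,n^{-2/3},$$
*where $c>0$ is an absolute constant.*

(Proof in Appendix A.)

For fixed $h$, a rate $O(1/n)$ is possible. The proposition shows that its constant must blow up as $h\to0$. In a nonparametric problem, eigenvalues of every small size can be present at once.

## 4 A single-pass gradient algorithm

The optimal dual variable is zero, so the primal noise becomes small if the fluctuations of $\omega_k$ are averaged out before it is used. We replace $\omega_k$ in the primal update by a moving average $v_k$.

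---

**Algorithm 1** Gradient IV regression with an averaged dual variable

**Given:** horizon $n$, step sizes $\alpha$ and $\eta=\beta\alpha$

Set $\gamma=1/(n+1)$, $\theta_0=0$ and $\omega_0=v_0=0$

**for** $k=0,\dots,n-1$ **do**

1. Observe $(x_k,z_k,y_k)$
2. $\theta_{k+1}=\theta_k+\alpha\langle v_k,z_k\rangle x_k$
3. $\omega_{k+1}=\omega_k+\eta\,(y_k-\langle\theta_k,x_k\rangle-\langle\omega_k,z_k\rangle)\,z_k$
4. $v_{k+1}=(1-\gamma)v_k+\gamma\omega_{k+1}$

**Return** $\hat\theta=\frac{2}{n(n+1)}\sum_{k=0}^{n-1}(n-k)\,\theta_k$

---

With explicit features, each step takes $O(d_x+d_z)$ time and memory. With kernels, the iterates are expansions over past observations, and the whole run takes $O(n^2)$ time and $O(n)$ memory. These are the costs of stochastic gradient descent for ordinary regression. The iterates oscillate slowly, and the tapered weights in $\hat\theta$ cancel the oscillation.

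**Stability:** Replace the updates by their expectations and write $\Delta_k=\theta_k-\theta^\star$. Consider the residual $e_k=T\Delta_k$, the dual tracking error $u_k=M^{1/2}(\omega_k+\Gamma\Delta_k)$, and the velocity $f_k=\Delta_k-\Delta_{k-1}$. These evolve by the linear map $\mathcal C:(e,u,f)\mapsto(e',u',f')$, where
$$f'=(1-\gamma)f+\gamma\alpha T^*(u-e),\qquad e'=e+Tf',\qquad u'=(I-\eta M)u+Tf'.\tag{2}$$

**Proposition 2.** *Under Assumptions 1 and 2, if $\beta\ge8L^2$ and $\eta\le1/2$, then $\mathcal C$ is nonexpansive in the norm*
$$|(e,u,f)|^2\triangleq\|e\|^2+\|u\|^2+\frac n\alpha\|f\|^2 .$$

(Proof in Appendix B.)

This replaces the diagonalization used by Touati et al. (2018). It needs no invertibility, and no relation between the eigenvectors of $M$ and the singular vectors of $\Gamma$.

## 5 Convergence Rate Analysis

We measure the regularity of $\theta^\star$ by a source condition.

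**Assumption 3.** $\theta^\star=H^rw$ with $\|w\|\le B$ and $r\in[0,1/2]$, where $H^0=I$.

For $r=0$ this only says that $\|\theta^\star\|\le B$. Let $(h_i)$ and $(m_i)$ be the eigenvalues of $H$ and $M$. The effective dimensions are
$$d_H(t)\triangleq\sum_i\min(1,h_i/t),\qquad d_M(t)\triangleq\sum_i\min(1,m_i/t).$$
The step sizes act as regularization at the levels
$$\lambda\triangleq\frac1{\alpha n},\qquad \mu\triangleq\frac1{\eta n},$$
and we set $\nu\triangleq\alpha\,d_H(\lambda)+\alpha^2d_M(\mu)$.

**Proposition 3.** *Suppose Assumptions 1–3 hold, $\beta\ge8L^2$, $\eta\le1/12$ and $L^2\nu\le1/30000$. Then, for an absolute constant $C$,*
$$\mathbb E\|\hat\theta-\theta^\star\|_{H+\lambda I}^2\le C\left\{B^2\lambda^{1+2r}+(\sigma^2+L^2B^2)\left(\frac{1+d_H(\lambda)}{n}+\frac{d_M(\mu)}{\lambda n^2}\right)\right\}.$$

*Sketch of proof (details in Appendix C).* The error is a sum of responses of the mean iteration to the initial condition and to each noise term. We apply Proposition 2 to the partial sums of these responses. The noise levels depend on the iterates, which gives a closed system of inequalities for second moments averaged over time. The step-size conditions allow us to solve it. ∎

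The first term is the bias. The term $d_H(\lambda)/n$ is the variance one would have with a known first stage. The dimension of the instrument enters only at order $n^{-2}$. To obtain explicit rates we add a capacity condition.

**Assumption 4.** $d_H(t)\le\kappa t^{-p}$ and $d_M(t)\le\kappa t^{-q}$ for $t\in(0,1]$, where $0<p\le q\le1$ and $\kappa\ge1$.

Taking $p\le q$ loses nothing, because $h_i\le L^2m_i$ when both sequences are in decreasing order. Define
$$\lambda_n\triangleq\max\left\{n^{-\frac1{1+2r+p}},\ n^{-\frac2{2+2r+q}}\right\}.$$

**Proposition 4.** *Suppose Assumptions 1–3 hold, and let $\beta=8L^2$.*

*(a) If $x\in\mathbb R^{d_x}$, $z\in\mathbb R^{d_z}$ and $\alpha=10^{-5}/\big(L^2(d_x+\sqrt{d_z})\big)$, then for an absolute constant $C$,*
$$\mathbb E\|\hat\theta-\theta^\star\|_H^2\le C(\sigma^2+L^2B^2)\,\frac{d_x+\sqrt{d_z}}{n}.$$

*(b) Under Assumption 4, let $\alpha=1/(c_1n\lambda_n)$ for a sufficiently large constant $c_1=c_1(L,\kappa)$. Then for all $s\in[0,1]$,*
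$$\mathbb E\|\hat\theta-\theta^\star\|_{H^s}^2\le C'\lambda_n^{s+2r},$$
*where $C'$ depends only on $\sigma,L,B,\kappa$.*

(Proof in Appendix D.)

Part (a) gives $O(1/n)$ on the counterexample, uniformly in $h$. If $H\succeq\delta I$, dividing by $\delta$ bounds the parameter error, and the algorithm need not know $\delta$.

In part (b), $s=1$ is the projected risk and $s=0$ is the RKHS error. Under a link condition $\mathbb E[x\otimes x]\preceq C_0H^s$, the same bound multiplied by $C_0$ controls the $L^2$ error $\mathbb E(\hat h(X)-h^\star(X))^2$.

The next proposition shows that the restriction to one pass costs only a constant factor.

**Proposition 5.** *Let both feature spaces be $\ell^2$. Let $\mathcal P$ be the class of models satisfying Assumptions 1–4, with $L,B\ge1$ and $\sigma^2,\kappa\ge2$. For all $s\in[0,1]$ and an absolute constant $c>0$,*
$$\inf_{\tilde\theta}\ \sup_{\mathcal P}\ \mathbb E\|\tilde\theta-\theta^\star\|_{H^s}^2\ge c\,\lambda_n^{s+2r},$$
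*where the infimum is over all estimators based on $n$ observations.*

(Proof in Appendix E.)

**Cost of the first stage:** If $q\le2(p+r)$, the projected risk is of order $n^{-(1+2r)/(1+2r+p)}$. This is the optimal rate for ordinary kernel regression with covariance $H$ (Caponnetto & De Vito, 2007). For larger $q$, the instrument is rich enough to slow down every estimator.

**Separation from descent-ascent:** The counterexample belongs to $\mathcal P$ when $r=0$. So for $r=0$, $p<1/2$ and $q<1$, every version of (1) covered by Proposition 1 is polynomially slower in the worst case than Algorithm 1.

## 6 Related Work and Discussion

| Paper | Setting | Projection | Eigenvalue lower bounds | Rate |
|---|---|---|---|---|
| Dai et al. (2017) | RKHS | Yes | None | $O(n^{-1/2})$, duality gap |
| Touati et al. (2018) | Finite dimension | No | $M$ and $H$ | $O(1/n)$, parameter error |
| Fonseca et al. (2024) | $L^2$, offline first stage | Yes | None | $O(n^{-1/2})$ plus first-stage error |
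| Chen et al. (2024), one sample per step | Finite dimension, matrix iterate | Bounded first-stage iterates assumed | $M$ and $H$ | $O(n^{-1+\iota})$, any $\iota>0$ |
| Smith & Ruszczyński (2026) | Parametric, nonlinear | No | $M$, for a linear dual model | $O(n^{-1/2})$, stationarity |
| Proposition 4(a) | Finite dimension | No | None | $O((d_x+\sqrt{d_z})/n)$, projected risk |
| Proposition 4(b) | RKHS | No | None | Minimax |

Table 1: Guarantees for stochastic gradient methods that apply to IV regression.

**Stochastic gradient methods:** The connection between temporal-difference learning and instruments goes back to Bradtke & Barto (1996). The RKHS saddle-point formulation is due to Dai et al. (2017), and Muandet et al. (2020) applied it to IV regression. Dai et al., Fonseca et al. and Smith & Ruszczyński treat more general losses than we do. Chen et al. allow unbounded data and do not fix the horizon.

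Two nearby results also dispense with a smallest eigenvalue. Mou et al. (2020) obtain an $O(1/n)$ rate for the unweighted residual of linear stochastic approximation in a critical case. Converting $\|A\theta-b\|^2$ to the projected risk, however, costs a factor $1/\lambda_{\min}(M)$. Kobeissi & Berthier (2026) prove a condition-free $O(1/n)$ rate for on-policy TD(0), which needs no dual variable.

**Batch estimators:** Dikkala et al. (2020) bound the projected risk by a critical radius that involves the whole instrument class. Meunier et al. (2024) prove minimax $L^2$ rates for two-stage kernel regression with a sufficiently large first-stage sample. Baquet & Van Bever (2026) treat general link conditions and misspecification. The smoothness classes in the last two papers differ from ours, and all three estimators are computed offline.

**Origins of the technique:** The fixed step-size ratio, and the plan of analyzing the joint iteration in coordinates where it contracts, come from Touati et al. (2018) and Du et al. (2017). The terms $\|e\|^2+\|u\|^2$ in Proposition 2 correspond to the Lyapunov function of Smith & Ruszczyński (2026). They control its cross term through a Łojasiewicz constant, whereas we use $\|\Gamma\|$. The third term is the kinetic energy of the heavy-ball method (Polyak, 1964).

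Links between averaging and momentum appear in Flammarion & Bach (2015) and Cutkosky (2019), and Deb & Bhatnagar (2022) add momentum to gradient TD. In Algorithm 1 it matters that the dual *iterate* is averaged and then multiplied by a fresh observation. A moving average of past primal gradients would carry their noise with it.

Proposition 5 uses the methods of Assouad and Le Cam (Tsybakov, 2009) with the random-sign mixtures of nonparametric testing (Ingster & Suslina, 2003). The role of $\sqrt{d_z}$ is familiar from linear models with many weak instruments (Chao & Swanson, 2005; Mikusheva & Sun, 2022).

## 7 Conclusion

Under closedness, kernel IV regression can be solved at the minimax rate by one pass of stochastic gradient updates. Plain descent-ascent fails to do so because of noise in its dual variable. Averaging that variable removes the obstacle, and a step-size ratio set by the norm of the first stage keeps the iteration stable.

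Our results are theoretical, and the constants are not optimized. The step sizes in Proposition 4(b) depend on $n$ and on the regularity parameters. We do not treat adaptation to these parameters, smoothness $r>1/2$, or first stages that violate Assumption 2.

## A Proof of Proposition 1

Let
$$\tau=\sum_{k<n}\alpha_k\le n,\qquad \tau'=\tau\min(1,\sqrt\beta),\qquad h=\frac1{2\max(1,\tau')}.$$
Each of the four outputs is a convex combination $\sum_k\pi_k\theta_k$. Because the steps are non-increasing, the weights satisfy
$$\sum_{k>j}\pi_k\ge\Big(\frac1\tau\sum_{j<k<n}\alpha_k\Big)^2 .\tag{3}$$

**Bias.** Write $\omega=(\omega^{(1)},\omega^{(2)})$. The mean update of $(\Delta,\omega^{(1)})$ does not involve $\omega^{(2)}$:
$$(\Delta,\omega^{(1)})\mapsto\big(\Delta+\alpha_kh\,\omega^{(1)},\ (1-\eta_kh)\omega^{(1)}-\eta_kh\Delta\big).$$
Start this recursion from $(1,0)$ at time $j$, and let $\Phi_{k,j}$ be its first coordinate at time $k\le n$. As long as $\Delta\in[0,1]$, we have $-\min(1,h\beta\tau)\le\omega^{(1)}\le0$. So $\Delta$ is non-increasing, and its total decrease is at most $h\tau\min(1,h\beta\tau)\le1/2$. By induction, $\Phi_{k,j}\in[1/2,1]$.

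It follows that $|\mathbb E\bar\theta-\theta^\star|\ge1/2$, and the risk is at least $h/4$. This proves the claim when $\tau'\le8\sqrt n$. From now on assume $\tau'>8\sqrt n$. Then $\tau>8$ and $\beta\tau\ge\tau'^2/\tau>64$.

**Dual fluctuations.** Let $V_k=\mathbb E(\omega_k^{(2)})^2$. On the event $z_k=(0,1)$, the variables $x_k$ and $\varepsilon_k$ are independent fair signs. Hence
$$V_{k+1}\ge\tfrac12V_k+\tfrac12\big((1-\eta_k)^2V_k+\eta_k^2\big)\ge(1-\eta_k)V_k+\eta_k^2/2 .$$
Since the steps are non-increasing, $V_k\ge\frac{\eta_k}2\big(1-\prod_{j<k}(1-\eta_j)\big)$. Thus $V_k\ge\eta_k/4$ whenever $\sum_{j<k}\eta_j\ge1$.

**Variance.** Unrolling the recursion writes $\bar\theta-\mathbb E\bar\theta$ as a sum of martingale differences. The $j$-th is a deterministic linear combination of the centered updates of $\Delta$ and $\omega^{(1)}$ at step $j$. The coefficient of the former is $c_j=\sum_{k>j}\pi_k\Phi_{k,j+1}$.

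Given the past and $z_j=(0,1)$, the coordinate $\omega^{(1)}$ does not move, while $\Delta$ moves by $\alpha_j\omega_j^{(2)}$ times a fair sign. The $j$-th difference therefore has variance at least $c_j^2\alpha_j^2V_j/2$.

Let $J$ be the set of $j$ with $\sum_{i<j}\alpha_i\ge\tau/4$ and $\sum_{i\le j}\alpha_i\le3\tau/4$. Then $\sum_{j\in J}\alpha_j\ge\tau/2-2\ge\tau/4$. For $j\in J$ we have $V_j\ge\beta\alpha_j/4$, and $c_j\ge1/32$ by (3). Hölder's inequality gives
$$\operatorname{Var}\bar\theta\ge2^{-13}\beta\sum_{j\in J}\alpha_j^3\ge2^{-19}\frac{\beta\tau^3}{n^2}\ge2^{-19}\frac{\tau'^3}{n^2}.$$
The risk is thus at least $\frac1{8\tau'}+2^{-20}\frac{\tau'^2}{n^2}\ge cn^{-2/3}$. ∎

## B Proof of Proposition 2

Take the inner product of the first equation of (2) with $f'$, use $2\langle f,f'\rangle\le\|f\|^2+\|f'\|^2$, and divide by $\gamma\alpha/2$. Since $\gamma=1/(n+1)$, this gives
$$\frac{n+2}\alpha\|f'\|^2\le\frac n\alpha\|f\|^2+2\langle u-e,Tf'\rangle .$$
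Using $\|T\|\le1$, $\|M\|\le1$ and $\eta\le1/2$,
$$
\begin{aligned}
\|e'\|^2&\le\|e\|^2+2\langle e,Tf'\rangle+\|f'\|^2,\\
\|u'\|^2&=\|u\|^2+2\langle u,Tf'\rangle-2\eta\|u\|_M^2+\|Tf'-\eta Mu\|^2\\
&\le\|u\|^2+2\langle u,Tf'\rangle-\eta\|u\|_M^2+2\|f'\|^2 .
\end{aligned}
$$
When we add the three inequalities, the terms $\langle e,Tf'\rangle$ cancel:
$$|(e',u',f')|^2-|(e,u,f)|^2\le4\langle u,Tf'\rangle-\eta\|u\|_M^2-\Big(\frac2\alpha-3\Big)\|f'\|^2 .$$
Assumption 2 bounds the remaining cross term:
$$4\langle u,Tf'\rangle=4\langle M^{1/2}u,\Gamma f'\rangle\le\eta\|u\|_M^2+\frac{4L^2}\eta\|f'\|^2 .$$
Finally $4L^2/\eta\le1/(2\alpha)$, and $3\le1/\alpha$ because $\alpha\le1/16$. So the difference is nonpositive. ∎

## C Proof of Proposition 3

Write $d_H=d_H(\lambda)$, $d_M=d_M(\mu)$ and $\|\cdot\|_\lambda=\|\cdot\|_{H+\lambda I}$. Note that $\alpha\le1/96$, $\|\theta^\star\|\le B$ and $A^*=T^*M^{1/2}$.

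### C.1 The error recursion

Define the martingale differences
$$
\begin{aligned}
\zeta_k&=\langle v_k,z_k\rangle x_k-A^*v_k,\\
\xi_k&=\big(\varepsilon_k-\langle\Delta_k,x_k\rangle-\langle\omega_k,z_k\rangle\big)z_k+M(\omega_k+\Gamma\Delta_k).
\end{aligned}
$$
All second moments are finite, by induction on $k$. The mean iteration is
$$G(\Delta,\omega,v)=\big(\Delta+\alpha A^*v,\ \omega',\ (1-\gamma)v+\gamma\omega'\big),\qquad \omega'=\omega-\eta M(\omega+\Gamma\Delta).$$
Let $J_1a=(a,0,0)$ and $J_2\xi=(0,\eta\xi,\gamma\eta\xi)$. With $a_0=-\theta^\star$ and $a_{j+1}=\alpha\zeta_j$,
$$(\Delta_k,\omega_k,v_k)=\sum_{j\le k}G^{k-j}J_1a_j+\sum_{j<k}G^{k-1-j}J_2\xi_j .\tag{4}$$
Within each sum the terms are orthogonal in $L^2$, and they remain so under deterministic linear maps. We always combine the two sums by $\|P+Q\|^2\le2\|P\|^2+2\|Q\|^2$.

### C.2 Responses of the mean iteration

Fix vectors $a$ and $g$, and let
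$$(\Delta_t^\circ,\omega_t^\circ,v_t^\circ)=G^t(J_1a+J_2M^{1/2}g),\qquad(\Theta_t,\Omega_t,V_t)=\sum_{j<t}(\Delta_j^\circ,\omega_j^\circ,v_j^\circ).$$
The partial sums start at zero and satisfy
$$
\begin{aligned}
\Theta_{t+1}&=\Theta_t+\alpha A^*V_t+a,\\
\Omega_{t+1}&=\Omega_t-\eta M(\Omega_t+\Gamma\Theta_t)+\eta M^{1/2}g,\\
V_{t+1}&=(1-\gamma)V_t+\gamma\Omega_{t+1}.
\end{aligned}\tag{5}
$$
Put $e_t=T\Theta_t-g$, $u_t=e_t+M^{1/2}\Omega_t$, $f_0=a$ and $f_{t+1}=\Delta_t^\circ=\alpha A^*V_t+a$. Then (5) gives, for $t\ge0$,
$$f_{t+1}=(1-\gamma)f_t+\gamma a+\gamma\alpha T^*(u_t-e_t),$$
together with $e_{t+1}=e_t+Tf_{t+1}$ and $u_{t+1}=(I-\eta M)u_t+Tf_{t+1}$. Since $\gamma=(1-\gamma)/n$, the triple $\Xi_t=(e_t,u_t,f_t)$ satisfies
$$\Xi_{t+1}=\mathcal C\big(\Xi_t+(0,0,a/n)\big),\qquad\Xi_0=(-g,-g,a).$$

Let $E=\max_{t\le n}|\Xi_t|$. We have $M^{1/2}\Omega_t=u_t-e_t$. Also, $V_t$ is a convex combination of $\Omega_0,\dots,\Omega_t$, and $v_t^\circ=\gamma(\Omega_{t+1}-V_t)$. Therefore
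$$\|\Delta_t^\circ\|^2\le\frac\alpha nE^2,\qquad\|T\Theta_t-g\|\le E,\qquad\|V_t\|_M^2\le2E^2,\qquad\|v_t^\circ\|_M^2\le\frac{8E^2}{n^2}.\tag{6}$$
Here and below, $t<n$ for $\Delta_t^\circ$ and $v_t^\circ$, and $t\le n$ for partial sums.

**Primal input ($g=0$).** Proposition 2 gives $E\le2\sqrt{n/\alpha}\,\|a\|$. By (6),
$$\|\Delta_t^\circ\|^2\le4\|a\|^2,\qquad\|v_t^\circ\|_M^2\le32\lambda\|a\|^2,\qquad\|\Theta_t\|_\lambda^2\le8n^2\lambda\|a\|^2 .\tag{7}$$

**Dual input ($a=0$).** Now $E^2\le2\|g\|^2$. Let $(\varphi_i)$ be an orthonormal eigenbasis of $H$. Using (6), the identity $\Delta_t^\circ=\alpha T^*M^{1/2}V_t$ and $\|T\varphi_i\|^2=h_i$,
$$\langle\varphi_i,\Delta_t^\circ\rangle^2\le\min\Big(\frac{2\alpha}n,4\alpha^2h_i\Big)\|g\|^2\le\frac{4\alpha}n\min(1,h_i/\lambda)\|g\|^2 .$$
Similarly, $\|T\Theta_t\|^2\le6\|g\|^2$ and $\|\Theta_t\|^2\le2\|g\|^2/\lambda$, so
$$h_i\langle\varphi_i,\Theta_t\rangle^2\le6\min(1,h_i/\lambda)\|g\|^2 .$$
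Any operator $R$ satisfies $\|R\|_{\rm HS}^2=\sum_i\sup_{\|g\|=1}\langle\varphi_i,Rg\rangle^2$. Viewing the responses as linear maps of $g$, we obtain
$$\|\Delta_t^\circ\|_{\rm HS}^2\le\frac{4\alpha d_H}n,\qquad\|M^{1/2}v_t^\circ\|_{\rm op}^2\le\frac{16}{n^2},\qquad\|(H+\lambda I)^{1/2}\Theta_t\|_{\rm HS}^2\le10d_H .\tag{8}$$
The last bound is the sum of $6d_H$ and $\lambda n^2\cdot4\alpha d_H/n=4d_H$.

### C.3 Bias

We have
$$\hat\theta-\theta^\star=\frac2{n(n+1)}\sum_{k=1}^n\sum_{j<k}\Delta_j .\tag{9}$$
Thus $\mathbb E\hat\theta-\theta^\star=-\mathcal B\theta^\star$, where $\mathcal Ba=\frac2{n(n+1)}\sum_{t\le n}\Theta_t$ is computed with $g=0$. By (7),
$$\|\mathcal Ba\|_\lambda\le6\sqrt\lambda\,\|a\|.\tag{10}$$

For $a=T^*\psi$ we can do better. Let $(\bar\Theta_t,\bar\Omega_t,\bar V_t)=\sum_{j<t}(\Theta_j,\Omega_j,V_j)$. These second sums satisfy (5) with $g=0$ and with $ta$ in place of $a$. In particular $\Theta_t=\alpha A^*\bar V_t+ta$. Since $t-(1-\gamma)(t-1)=\gamma(n+t)$, for $t\ge1$ we get
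$$\Theta_t=(1-\gamma)\Theta_{t-1}+\gamma\alpha T^*\Big(M^{1/2}\bar\Omega_t+\frac{n+t}\alpha\psi\Big).$$
Consequently the triple
$$\bar\Xi_t=\Big(T\bar\Theta_t-\frac{n+t}\alpha\psi,\ \ T\bar\Theta_t+M^{1/2}\bar\Omega_t,\ \ \Theta_{t-1}\Big)$$
satisfies $\bar\Xi_{t+1}=\mathcal C\bar\Xi_t-(\psi/\alpha,0,0)$ and $|\bar\Xi_1|=(n+1)\|\psi\|/\alpha$.

Proposition 2 gives $|\bar\Xi_t|\le(n+t)\|\psi\|/\alpha$. Hence $\|T\bar\Theta_{n+1}\|\le4(n+1)\|\psi\|/\alpha$, and $\|\Theta_t\|\le2(n+1)\sqrt\lambda\|\psi\|$ for $t\le n$. It follows that $\|T\mathcal Ba\|\le8\lambda\|\psi\|$ and $\|\mathcal Ba\|\le4\sqrt\lambda\|\psi\|$, so
$$\|\mathcal BT^*\psi\|_\lambda\le9\lambda\|\psi\|.\tag{11}$$

Now split $\theta^\star=H^rw$ according to the eigenvalues of $H$. The part with $h_i<\lambda$ has norm at most $\lambda^rB$. The rest equals $T^*\psi$, where
$$\psi=\sum_{h_i\ge\lambda}h_i^{r-1}\langle w,\varphi_i\rangle T\varphi_i,\qquad\|\psi\|\le\lambda^{r-1/2}B,$$
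because $r\le1/2$. By (10) and (11),
$$\|\mathbb E\hat\theta-\theta^\star\|_\lambda\le15B\lambda^{r+1/2}.\tag{12}$$

### C.4 Second moments of the iterates

Define
$$D=\frac1n\sum_{k<n}\mathbb E\|\Delta_k\|^2,\qquad O=\Big\|\frac1n\sum_{k<n}\mathbb E[\omega_k\otimes\omega_k]\Big\|,\qquad N=\sum_{k<n}\mathbb E\|v_k\|_M^2,$$
and set $K=B^2+\alpha^2N$ and $S=3(\sigma^2+D+O)$.

**Noise levels.** Since $\mathbb E\|\zeta_k\|^2\le\mathbb E\|v_k\|_M^2$, we have $\sum_{j=1}^n\mathbb E\|a_j\|^2\le\alpha^2N$ and $\sum_{j=0}^n\mathbb E\|a_j\|^2\le K$.

The $k$-th observation is independent of $(\Delta_k,\omega_k)$. So for any fixed vector $\psi$,
$$\mathbb E\langle\psi,\xi_k\rangle^2\le3\big(\sigma^2+\mathbb E\|\Delta_k\|^2\big)\|\psi\|_M^2+3\,\mathbb E\big[\langle\psi,z\rangle^2\langle z,\mathbb E[\omega_k\otimes\omega_k]z\rangle\big].$$
Summing over $k$ gives $\sum_{k<n}\mathbb E[\xi_k\otimes\xi_k]\preceq nSM$.

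Let $R_t$ be deterministic bounded operators, and let $F_k=\sum_{j<k}R_{k-1-j}\xi_j$. Grouping terms by their lag,
$$\sum_{k\le n}\mathbb E[F_k\otimes F_k]\preceq nS\sum_{t<n}R_tMR_t^*,\qquad\sum_{k\le n}\mathbb E\|F_k\|^2\le nS\sum_{t<n}\|R_tM^{1/2}\|_{\rm HS}^2 .\tag{13}$$

**Bound on $D$.** By (4), (7), (8) and (13),
$$D\le8K+8\alpha d_HS.\tag{14}$$

**Bound on $S$.** Write $\omega_k=\omega_k^{\rm n}+\omega_k^{\rm d}$, where both parts start at zero and
$$\omega_{k+1}^{\rm n}=(I-\eta M)\omega_k^{\rm n}+\eta\xi_k,\qquad\omega_{k+1}^{\rm d}=(I-\eta M)\omega_k^{\rm d}-\eta M\Gamma\Delta_k .$$
For the first part, apply (13) together with $\sum_t\eta^2M(I-\eta M)^{2t}\preceq\eta I$. For the second, work in an eigenbasis of $M$. Coordinates with $m_i=0$ stay zero, and for the others convexity gives
$$(\omega_{k+1,i}^{\rm d})^2\le(1-\eta m_i)(\omega_{k,i}^{\rm d})^2+\eta m_i(\Gamma\Delta_k)_i^2 .$$
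Sum over $k$, divide by $\eta m_i$, and sum over $i$. The two results are
$$\sum_{k<n}\mathbb E[\omega_k^{\rm n}\otimes\omega_k^{\rm n}]\preceq n\eta S\,I,\qquad\sum_{k<n}\mathbb E\|\omega_k^{\rm d}\|^2\le nL^2D.\tag{15}$$
Hence $O\le2\eta S+2L^2D$. Since $\eta\le1/12$ and $L\ge1$,
$$S\le6\sigma^2+18L^2D.\tag{16}$$

**Bound on $N$.** Let $\Pi$ project onto the eigenvectors of $M$ with $m_i\ge\mu$, and let $d^+$ be its rank. By (8), the map $g\mapsto\Pi M^{1/2}v_t^\circ$ has squared Hilbert–Schmidt norm at most $16d^+/n^2$. So (4), (7) and (13) give
$$\sum_{k<n}\mathbb E\|\Pi v_k\|_M^2\le\frac{64K}\alpha+32Sd^+ .$$
For the remaining coordinates, the convexity argument above applied to $v_k=(1-\gamma)v_{k-1}+\gamma\omega_k$ gives
$$\sum_{k<n}\|(I-\Pi)v_k\|_M^2\le\sum_{k<n}\|(I-\Pi)\omega_k\|_M^2 .$$
By (15), the expectation of the right side is at most
$$2n\eta S\sum_{m_i<\mu}m_i+2\mu nL^2D\le2S(d_M-d^+)+\frac D{4\alpha}.$$
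Adding the two parts and using (14),
$$\alpha^2N\le64\alpha K+32\alpha^2d_MS+\frac{\alpha D}4\le66\alpha K+32\nu S .$$

**Solving the system.** Since $K=B^2+\alpha^2N$ and $66\alpha\le11/16$,
$$\alpha^2N\le212\,\alpha B^2+103\,\nu S.\tag{17}$$
Then $K\le4B^2+103\nu S$, and (14) gives $D\le32B^2+832\nu S$. Substituting in (16),
$$S\le6\sigma^2+576L^2B^2+14976L^2\nu S .$$
The last coefficient is at most $1/2$ by hypothesis. Therefore
$$S\le12\sigma^2+1152L^2B^2 .\tag{18}$$

### C.5 Variance

Apply Cauchy–Schwarz to the outer sum in (9). The centered inner sums are built from the responses $\Theta_t$ to the inputs $a_j$ with $j\ge1$ and to the $\xi_j$. By (7), (8) and (13),
$$\mathbb E\|\hat\theta-\mathbb E\hat\theta\|_\lambda^2\le\frac4{n^3}\Big(2n\cdot8n^2\lambda\,\alpha^2N+2nS\cdot10nd_H\Big)=64\lambda\alpha^2N+\frac{80Sd_H}n .$$
By (17) and $\lambda\alpha=1/n$,
$$\lambda\alpha^2N\le\frac{212B^2}n+103S\Big(\frac{d_H}n+\frac{d_M}{\lambda n^2}\Big).$$
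Combining these with (12) and (18) proves the proposition. ∎

## D Proof of Proposition 4

**(a)** Apply Proposition 3 with $r=0$, $d_H\le d_x$ and $d_M\le d_z$. The stated step size gives $\eta\le8\cdot10^{-5}$ and $L^2\nu\le2\cdot10^{-5}$, so the hypotheses hold. Moreover,
$$\lambda=10^5L^2\,\frac{d_x+\sqrt{d_z}}n,\qquad\frac{d_M}{\lambda n^2}\le\frac{\alpha d_z}n\le\frac{\sqrt{d_z}}n .$$

**(b)** The bounds in Assumption 4 also hold for $t>1$, because both traces are at most one. We have $\lambda=c_1\lambda_n$ and $\mu=\lambda/\beta$. By definition, $\lambda_n\le1$, $n\lambda_n^{1+2r+p}\ge1$ and $n^2\lambda_n^{2+2r+q}\ge1$. For $c_1\ge1$ these give
$$\alpha\le\frac{\lambda_n^{2r}}{c_1},\qquad\nu\le\frac{\kappa}{n\lambda^{1+p}}+\frac{\kappa\beta}{n^2\lambda^{2+q}}\le\frac{\kappa(1+\beta)}{c_1}\lambda_n^{2r}.$$
So the hypotheses of Proposition 3 hold once $c_1$ is large in terms of $L$ and $\kappa$. Its bound equals
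$$C\big\{B^2\lambda^{1+2r}+(\sigma^2+L^2B^2)\lambda(\alpha+\nu)\big\}=O(\lambda_n^{1+2r}).$$
The claim follows from $H^s\preceq\lambda^{s-1}(H+\lambda I)$. ∎

## E Proof of Proposition 5

We give one construction for each term of $\lambda_n$. In both, $\lambda\in(0,1]$, $d\le1/\lambda$ is a positive integer, $a=\lambda^r/10$, and $\chi\in\{-1,1\}^d$. The instrument is $z=\sqrt{d\lambda}\,\varphi_I$, where $I$ is uniform on $\{1,\dots,d\}$ and the $\varphi_i$ are orthonormal. Thus $M$ has $d$ nonzero eigenvalues, all equal to $\lambda$.

**First term.** Take $\lambda=n^{-1/(1+2r+p)}$ and $d=\lfloor\lambda^{-p}\rfloor$. Let $x=z$, let $\theta^\star=ad^{-1/2}\sum_i\chi_i\varphi_i$, and let $\varepsilon$ be an independent standard Gaussian.

Then $\Gamma=I$ and $H=M$. Also $d_H(t)\le d(\lambda/t)^p\le t^{-p}\le t^{-q}$ for $t\le1$, so these models lie in $\mathcal P$.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the two sample laws is $2na^2\lambda/d\le1/25$. By Assouad's lemma, every estimator has worst-case mean squared error at least $ca^2$ on the span of the $\varphi_i$. Its risk in the norm $\|\cdot\|_{H^s}$ is therefore at least $c\lambda^sa^2$.

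**Second term.** Take $\lambda=n^{-2/(2+2r+q)}$ and $d=\lfloor\lambda^{-q}\rfloor\le n$. Let the regressor be one-dimensional, with $\theta^\star\in\{0,a\}$. Given $I=i$, let $x$ and $y$ be independent signs with means $\sqrt\lambda\,\chi_i$ and $\theta^\star\sqrt\lambda\,\chi_i$.

Then $\mathbb E[\varepsilon\mid z]=0$ and $\mathbb E[\varepsilon^2\mid z]\le2$. The first stage $\Gamma=d^{-1/2}\sum_i\chi_i\varphi_i$ has norm one, $H=\lambda$, $d_H(t)\le1$ and $d_M(t)\le t^{-q}$. So these models lie in $\mathcal P$.

Draw $\chi$ uniformly, and let $P_0$ and $P_a$ be the resulting laws of the sample. The instruments and regressors have the same law under both. Conditionally on them, the outcomes in different cells $\{I=i\}$ are independent, and under $P_0$ they are fair signs.

Consider a cell with $m$ observations, and put $\vartheta=a^2\lambda$. The conditional likelihood ratio of its outcomes is
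$$\ell=\mathbb E_{\chi_i}\prod_{j=1}^m\big(1+a\sqrt\lambda\,\chi_iy_j\big),$$
where $\chi_i$ follows its posterior given the regressors. Let $\bar\chi$ be the posterior mean and let $\chi_i'$ be an independent posterior copy. By Jensen's inequality and Hoeffding's lemma, the conditional divergence of the cell is at most
$$\log\mathbb E_0\ell^2=\log\mathbb E(1+\vartheta\chi_i\chi_i')^m\le\log\mathbb E\,e^{m\vartheta\chi_i\chi_i'}\le m\vartheta\bar\chi^2+\frac{m^2\vartheta^2}2 .$$

By Pinsker's inequality, $\mathbb E\bar\chi^2$ is at most twice the mutual information between $\chi_i$ and the $m$ regressors. That information is at most $m\lambda$, since a sign with mean $\pm\sqrt\lambda$ has divergence at most $\lambda$ from a fair sign. So the cell contributes at most $3m^2a^2\lambda^2$.

The squared cell counts have expected sum at most $n+n^2/d\le2n^2/d$. Therefore
$$\mathrm{KL}(P_a\,\|\,P_0)\le\frac{6a^2\lambda^2n^2}d\le\frac{12}{100}\,n^2\lambda^{2+2r+q}=\frac{12}{100}.$$
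The total variation distance is then at most $1/4$, and Le Cam's two-point bound gives a worst-case risk of at least $c\lambda^sa^2$.

Taking the larger of the two lower bounds proves the proposition. ∎
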